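# Invariant, Optimal and Universal Kernels on Density Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal kernel on a non-standard input space can be built by mapping the space into a Hilbert space and applying a power series to the inner product. This recipe does not say which map to use, or whether some other kernel does better. We settle both questions for density matrices of unrestricted size, that is, for quantum states and normalized covariance matrices. First, we determine all continuous kernels that are invariant under reversible processing of the inputs. They are power series in the quantities $\operatorname{tr}\rho^{1/2+is}\sigma^{1/2-is}$, so each is determined by its values on histograms. Second, without any invariance assumption, we determine exactly which dimension-free upper and lower bounds in terms of the trace distance or the fidelity a Hilbert space embedding can satisfy. Every achievable pair of bounds is achieved by a Taylor kernel built on one of two explicit embeddings. Third, these optimal kernels are universal if and only if their power series is not a polynomial.

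## 1 Introduction

Kernel methods see their inputs only through a kernel, so on a new type of input the main modelling decision is which kernel to use. In several applications the inputs are positive semi-definite matrices or operators of trace one:

- In quantum machine learning, the samples are quantum states [14].
- Images and signals are often summarized by covariance matrices [25], which can be normalized to trace one.
- A probability measure can be represented by the covariance operator of a feature map [4]. Histograms correspond to diagonal matrices.

Christmann and Steinwart [8] gave a general construction for such spaces. If $\Psi$ is a continuous injection of a compact metric space into a separable Hilbert space and $K$ is an entire function with positive Taylor coefficients, then the Taylor kernel $K(\langle\Psi(x),\Psi(x')\rangle)$ is universal. Support vector machines with this kernel are therefore consistent [24]. Ziegel, Ginsbourger and Dümbgen [27] obtained related results without compactness. These results allow every injective $\Psi$, and so they do not distinguish good embeddings from bad ones.

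On spheres of unrestricted dimension a converse is known: by Schoenberg's theorem [23], the Taylor kernels are the only continuous rotation invariant kernels. For statistical inputs, the role of rotations is played by processing that loses no information. Čencov [7] showed that this symmetry singles out the Fisher metric among Riemannian metrics on histograms. For density matrices uniqueness fails, and Petz [20] found an infinite-dimensional family of monotone extensions of the Fisher metric.

For kernels, Fuglede [12] and Hein and Bousquet [15] described those on histograms that are sums over the bins of a homogeneous kernel on the half line. For matrices, individual distances have been examined. For instance, the square root of the quantum Jensen–Shannon divergence embeds into Hilbert space on qubits and on pure states [6], but not on the cone of positive definite matrices [26]. Gaussian functions of a curved geodesic distance cannot be kernels for all bandwidths [11].

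*Our aim is to find all invariant kernels on density matrices, and to deduce that for the two standard distances between such matrices no kernel, invariant or not, has better dimension-free bounds than an explicit Taylor kernel.* In contrast to Petz's theorem, non-commutativity turns out to leave no freedom. Every invariant kernel depends on two states only through their Nussbaum–Szkoła distributions [18].

The proofs draw on several known ideas. To extend a kernel to singular matrices, we compare large changes in few coordinates with small changes in all coordinates, as in [10, 17]. We then use Hoeffding's decomposition [16] to split the kernel into homogeneous parts, in analogy with the expansion of nonlinear completely positive maps in [2]. An elementary case of Gleason's frame function argument [13] identifies these parts. Finally, we make arbitrary embeddings invariant by averaging, as done for translations in [1], with the help of the embezzling states of van Dam and Hayden [9].

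Section 2 states the results and gives examples. Section 3 discusses their limits, and Section 4 contains the proofs.

## 2 Main results

Matrices have entries in $\mathbb K=\mathbb R$ or $\mathbb K=\mathbb C$. In the real case "unitary" means orthogonal. A *kernel* is a real, symmetric, positive semi-definite function. A *state* is a positive semi-definite matrix of trace one. We write $\mathcal D_d$ for the states of size $d$ and $\mathcal D_d^\circ$ for the invertible ones, and we identify diagonal states with probability vectors.

A *pair function* $f$ assigns a real number to two states of equal size, for all sizes. It may be defined on invertible states only. We call it *invariant* if

$$f(U\rho U^*,U\sigma U^*)=f(\rho,\sigma), \tag{I1}$$

$$f\big(\rho_1\oplus(\rho_2\otimes\tau),\ \sigma_1\oplus(\sigma_2\otimes\tau)\big)=f(\rho_1\oplus\rho_2,\ \sigma_1\oplus\sigma_2) \tag{I2}$$

for all unitaries $U$ and states $\tau$, whenever both sides are defined. Here $\rho_i$ and $\sigma_i$ have equal size, and the first block may be absent. Condition (I2) says that appending the same independent noise to both states changes nothing. For histograms it says that a bin may be split.

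Both operations can be carried out and undone by quantum channels. Hence every pair function that obeys a data processing inequality is invariant. Examples are the trace distance and the fidelity,

$$T(\rho,\sigma):=\tfrac12\|\rho-\sigma\|_1,\qquad F(\rho,\sigma):=\|\rho^{1/2}\sigma^{1/2}\|_1,$$

the symmetrized relative entropy, and the Jensen–Shannon divergence $J(\rho,\sigma):=S(\frac{\rho+\sigma}2)-\frac12S(\rho)-\frac12S(\sigma)$, where $S(\rho):=-\operatorname{tr}\rho\log_2\rho$.

An *invariant kernel* is an invariant pair function on invertible states that is a continuous kernel on each $\mathcal D_d^\circ$. We assume nothing about its behaviour near singular matrices and no uniformity in $d$.

Given spectral decompositions $\rho=\sum_i\lambda_iu_iu_i^*$ and $\sigma=\sum_j\mu_jv_jv_j^*$, put $t_{ij}:=|\langle u_i,v_j\rangle|^2$. For $s\in\mathbb R$ let

$$A_s(\rho,\sigma):=\operatorname{tr}\rho^{1/2+is}\sigma^{1/2-is}=\sum_{i,j}t_{ij}\,\lambda_i^{1/2+is}\mu_j^{1/2-is},$$

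where $0^{1/2\pm is}:=0$. For $s\in\mathbb R^n$ let $A_s:=A_{s_1}\cdots A_{s_n}$. The space $\mathbb R^0$ is a point, and the empty product is $1$.

**Theorem 2.1** *A pair function $k$ on invertible states is an invariant kernel if and only if*

$$k(\rho,\sigma)=\sum_{n=0}^\infty\int_{\mathbb R^n}A_s(\rho,\sigma)\,d\nu_n(s), \tag{1}$$

*where the $\nu_n$ are non-negative Borel measures, invariant under coordinate permutations and under $s\mapsto-s$, with $\sum_n\nu_n(\mathbb R^n)<\infty$. The $\nu_n$ are uniquely determined by the values of $k$ on diagonal states.*

We use (1) to define $k$ on singular states as well. The formula shows that $k(\rho,\sigma)=k(p,q)$ for the histograms $p_{ij}:=\lambda_it_{ij}$ and $q_{ij}:=\mu_jt_{ij}$ of [18].

Let $\mathcal K$ be the set of power series with non-negative, summable coefficients. The *profile* of $k$ is the series $K(t):=\sum_n\nu_n(\mathbb R^n)t^n\in\mathcal K$. Note that $k(\rho,\rho)=K(1)$. Two invariant kernels with profile $t$ will be important, namely $A_0(\rho,\sigma)=\operatorname{tr}\rho^{1/2}\sigma^{1/2}$ and

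$$B(\rho,\sigma):=\int_{\mathbb R}\frac{A_s(\rho,\sigma)}{\cosh\pi s}\,ds=\sum_{i,j}t_{ij}\,\frac{2\lambda_i\mu_j}{\lambda_i+\mu_j}.$$

Both are quasi-entropies in the sense of [19]. On histograms they are the Hellinger kernel and the $\chi^2$-kernel.

**Corollary 2.2**

i) *Let $\psi$ be an invariant pair function that has the form $\|\Psi_d(\rho)-\Psi_d(\sigma)\|^2$ on each $\mathcal D_d^\circ$, with continuous Hilbert space valued maps $\Psi_d$. Then $\psi=K(1)-k$ for an invariant kernel $k$ with profile $K$. In particular, $\psi$ is bounded.*

ii) *Let $D$ be $T$, $F$, $J$ or the symmetrized relative entropy, and let $g:[0,\infty)\to\mathbb R$ be continuous. If $g\circ D$ is a kernel on every $\mathcal D_d^\circ$, then $g\circ D$ is constant.*

Thus no non-constant kernel of this kind is a function of one of the usual distances. The next theorem says exactly how close a kernel can come. We say that two pair functions $f_-,f_+$ on all states are *achievable* if for every $d$ there is a map $\Psi_d$ from $\mathcal D_d$ into a Hilbert space with

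$$f_-(\rho,\sigma)\le\|\Psi_d(\rho)-\Psi_d(\sigma)\|^2\le f_+(\rho,\sigma),\qquad \rho,\sigma\in\mathcal D_d.$$

The maps need not have any symmetry, and they may be unrelated for different $d$. An invariant kernel $k$ with profile $K$ *achieves* the bounds if $f_-\le K(1)-k\le f_+$. In that case its feature maps, divided by $\sqrt2$, can serve as the $\Psi_d$.

**Theorem 2.3** *Let $\alpha,\beta:[0,1]\to[0,\infty)$ be functions.*

i) *Let $f_-,f_+$ be invariant, and assume that $\sup\{f_+(\rho,\sigma):T(\rho,\sigma)\le\varepsilon\}\to0$ as $\varepsilon\to0$, with the supremum over all sizes. If $f_-,f_+$ are achievable, then they are achieved by a kernel of the form (1).*

ii) *Let $\beta$ be continuous at $0$ with $\beta(0)=0$. Then $\alpha\circ T,\ \beta\circ T$ are achievable if and only if some $K\in\mathcal K$ satisfies*

$$\alpha(x)\le K(1)-K(1-x^2)\quad\text{and}\quad K(1)-K(1-x)\le\beta(x),\qquad x\in[0,1].$$

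*In this case they are achieved by the Taylor kernel $K\circ B$.*

iii) *Let $\beta$ be continuous at $1$ with $\beta(1)=0$. Then $\alpha\circ F,\ \beta\circ F$ are achievable if and only if some $K\in\mathcal K$ satisfies*

$$\alpha(x)\le K(1)-K(x)\quad\text{and}\quad K(1)-K(x^2)\le\beta(x),\qquad x\in[0,1].$$

*In this case they are achieved by the Taylor kernel $K\circ A_0$.*

On histograms, $T$ is itself a squared Hilbert space distance. On matrices, part ii) forces $\alpha(\sqrt x)\le\beta(x)$. Every embedding therefore has a quadratic gap between its two bounds, and no power of the trace distance embeds with dimension-free distortion. The kernel $B$ attains equality, with $\alpha(x)=x^2$ and $\beta(x)=x$.

We turn to universality. Let $X$ be the set of positive operators of trace one on a separable infinite-dimensional Hilbert space, with the metric $T$. Formula (1) defines a bounded continuous kernel on $X$. We call it *universal* if, for every compact $W\subset X$, the restrictions of the functions in its reproducing kernel Hilbert space (RKHS) are dense in $C(W)$.

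**Theorem 2.4** *Let $k$ be an invariant kernel with profile $K$.*

i) *The following are equivalent: $K$ is not a polynomial; $k$ is strictly positive definite on $X$; $k^2$ is universal.*

ii) *Suppose there are $l\ge0$ and $r\in\mathbb R^l$ such that, for infinitely many $m$, the support of $\nu_{2m+l}$ contains a point $(s,-s,r)$ with $s\in\mathbb R^m$. Then $k$ is universal, and its RKHS is dense in $L_p(\mathrm P)$ for every distribution $\mathrm P$ on $X$ and $1\le p<\infty$. The assumption holds whenever $k=G\circ k'$, where $k'$ is a non-constant invariant kernel with $k'\le1$ and $G\in\mathcal K$ is not a polynomial.*

iii) *There is a strictly positive definite invariant kernel that is not universal.*

In particular, the optimal kernels $K\circ B$ and $K\circ A_0$ are universal exactly when $K$ is not a polynomial. When $K$ is entire and all its coefficients are positive, their universality also follows from [8, Theorem 2.2].

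**Example 1: kernels on quantum states.**
The exponential $\chi^2$-kernel on histograms has exactly one invariant extension to matrices, namely $\exp(-\gamma(1-B))$ with $\gamma>0$. This extension is universal, and by Lemma 4.5 below it lies between $e^{-\gamma T}$ and $e^{-\gamma T^2}$ in every dimension.

**Example 2: kernels on covariance matrices.**
For real states, $2-2F(\rho,\sigma)$ is the squared $2$-Wasserstein distance between the centred Gaussian distributions with covariances $\rho$ and $\sigma$, see [5]. By Corollary 2.2, no non-constant continuous function of this distance is a kernel in all dimensions. By Theorem 2.3, the best substitutes are the kernels $K(\operatorname{tr}\rho^{1/2}\sigma^{1/2})$.

**Example 3: kernels on probability measures.**
Let $k_\Omega$ be a continuous kernel on a compact metric space $\Omega$, with feature map $\Phi_\Omega$. Assume that $k_\Omega=1$ on the diagonal and that $k_\Omega^2$ is characteristic. Then $\Sigma_{\mathrm P}:=\mathbb E_{\mathrm P}\,\Phi_\Omega\otimes\Phi_\Omega$ has trace one and determines $\mathrm P$, see [4]. By [8, Lemma 2.3], applied in the trace class, $\mathrm P\mapsto\Sigma_{\mathrm P}$ is continuous for the weak topology. It is thus a homeomorphism onto a compact subset of $X$. Every kernel from Theorem 2.4 ii) therefore gives a universal kernel $k(\Sigma_{\mathrm P},\Sigma_{\mathrm Q})$ on the distributions on $\Omega$.

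## 3 Discussion

On density operators, the construction by Taylor series is exhaustive in two senses. Its multivariate form (1) gives every invariant kernel, and its scalar form attains every achievable pair of bounds for the trace distance and the fidelity.

As in Schoenberg's theorem, it is essential that the size is unrestricted. In a fixed dimension there are further kernels, such as the one for qubits in [6]. The popular kernel $\operatorname{tr}\rho\sigma$ is not invariant, since appending noise $\tau$ multiplies it by $\operatorname{tr}\tau^2$.

We leave two questions open. We have no necessary and sufficient condition on the $\nu_n$ for the universality of a general kernel (1), and Theorem 2.4 iii) shows that the profile alone does not decide it. We also do not determine which kernels (1) obey the data processing inequality.

## 4 Proofs

If $k$ is an invariant kernel, then (I2) gives $k(\tau,\tau)=k(1,1)$ for all $\tau$. Until the end of the proof of Theorem 2.1 we assume without loss of generality that $k(1,1)=1$. We write $\Phi$ for a feature map on matrices of whichever size is needed, and put $\delta(\rho,\sigma):=\|\Phi(\rho)-\Phi(\sigma)\|=(2-2k(\rho,\sigma))^{1/2}$.

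For probability vectors $p,q$, invariance lets us permute bins, split a bin in common proportions, and merge bins with equal ratios $p_i/q_i$. For positive probability vectors $b,b'$ of equal length and $t\in[0,1]$, let

$$\delta_t(b,b'):=\delta\big((1-t)\oplus tb,\ (1-t)\oplus tb'\big),$$

where blocks of mass zero are omitted. The first lemma shows that a change on a set of small mass is always small.

**Lemma 4.1** *We have $\sup_{b,b'}\delta_t(b,b')\to0$ as $t\to0$, with the supremum over all lengths.*

**Proof:** Call $(b,b')$ *rational* if all $\ln(b_i/b_i')$ are rational.

*Step 1: $\delta_{1/N}(b,b')\to0$ for each rational pair.* Call a pair a *$\zeta$-step* if its log-ratios lie in $\{-\zeta,0,\zeta\}$. Merging bins shows that its distance equals $\delta_t(z,z')$ for some $t$, where $z:=(e^\zeta,1)/(1+e^\zeta)$ and $z':=(1,e^\zeta)/(1+e^\zeta)$.

Let $\eta(\zeta):=\sup_t\delta_t(z,z')$. Then $\eta(\zeta)\to0$ as $\zeta\to0$. Indeed, the convergence is uniform for $t\in[\frac14,\frac34]$ by continuity on $\mathcal D_3^\circ$. The triangle inequality gives $\delta_t\le\delta_{1/4+t}+\delta_{1/4}$ for $t<\frac14$ and $\delta_t\le2\delta_{t/2}$ for $t>\frac34$.

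The log-ratios of a rational pair lie in $\zeta\mathbb Z$ for arbitrarily small $\zeta>0$. Fix such a $\zeta$. After splitting bins, there is a chain $b=b^0,\dots,b^m=b'$ of $\zeta$-steps. To construct it, suppose that $b^l\ne b'$. Multiply a fraction $\theta_+$ of every bin with $b^l_i<b_i'$ by $e^\zeta$, and a fraction $\theta_-$ of every bin with $b_i^l>b_i'$ by $e^{-\zeta}$. Here the bins are split in all vectors simultaneously, and $\theta_\pm\in(0,1]$ are chosen so that mass is preserved and $\max(\theta_+,\theta_-)=1$. This lowers $\max_i\ln(b_i'/b_i^l)+\max_i\ln(b_i^l/b_i')$ by at least $\zeta$, so the process terminates. Repeating the last vector if necessary, we may assume $m\ge2$.

Choose a lazy, irreducible, reversible nearest-neighbour Markov chain on $\{0,\dots,m\}$ whose stationary law $\pi$ satisfies $\pi(0)=\pi(m)=\frac13$. Its non-trivial eigenvalues lie in $[0,1-\gamma]$ for some $\gamma>0$. For $x\in\{0,\dots,m\}^N$ put $G(x):=\Phi(\bigoplus_j b^{x_j}/N)$. Expand $G$ in products of orthonormal eigenfunctions of the chain, and let $W_n$ be the total squared norm of the coefficients with exactly $n$ non-constant factors.

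Let $x\sim\pi^N$, and obtain $y$ from $x$ by one independent step in every coordinate. The two corresponding probability vectors form a $\zeta$-step. For $N\ge1/\gamma$ we get

$$\eta(\zeta)^2\ge\mathbb E\|G(x)-G(y)\|^2\ge2\sum_nW_n\big(1-(1-\gamma)^n\big)\ge\sum_nW_n\frac nN,$$

because $1-(1-\gamma)^n$ is concave in $n$ and at least $\frac12$ at $n=N$. If instead $x'$ arises from $x$ by resampling one uniformly chosen coordinate from $\pi$, then

$$2\sum_nW_n\frac nN=\mathbb E\|G(x)-G(x')\|^2\ge\tfrac29\,\delta_{1/N}(b,b')^2.$$

Hence $\limsup_N\delta_{1/N}(b,b')\le3\eta(\zeta)$, and we let $\zeta\to0$.

*Step 2: the lemma holds for swap pairs,* by which we mean pairs of the form $(b^+,b^-)=(p\oplus q,\ q\oplus p)$. Rational swap pairs are dense among the swap pairs of a given length, so we may assume that the pair is rational. Put $g(t):=1-\delta_t(b^+,b^-)^2/2$.

For a positive probability vector $w\in\mathbb R^N$ and $x\in\{\pm1\}^N$, let $G_w(x):=\Phi(\bigoplus_jw_jb^{x_j})$. The inner product $\langle G_w(x),G_w(y)\rangle$ equals $g(\sum_{j:x_j\ne y_j}w_j)$, so it is translation invariant on the group $\{\pm1\}^N$. Consequently

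$$g\Big(\sum_{j:x_j\ne y_j}w_j\Big)=\sum_{S}W_w(S)\prod_{j\in S}x_jy_j,$$

where $W_w(S)$ is the squared norm of the Walsh coefficient of $G_w$ at $S$. These numbers sum to $1$.

For uniform $w$ put $c_n^N:=\sum_{|S|=n}W_w(S)$. If $|\theta|<1$, then $\sum_nc_n^N\theta^n=\mathbb E\,g(Z/N)$, where $Z$ is binomial with parameters $N$ and $(1-\theta)/2$. This tends to $g((1-\theta)/2)$, since $g$ is bounded and continuous on $(0,1)$. By Vitali's theorem the limits $c_n:=\lim_Nc_n^N$ exist, and

$$g(t)=\sum_nc_n(1-2t)^n \tag{2}$$

for $0<t<1$. Step 1 gives $\sum_nc_n=1$. Hence $c^N\to c$ in $\ell_1$, and (2) also holds for $t\in\{0,1\}$.

For general $w$, insert $1-2t=\sum_jw_jx_jy_j$ into (2). This identifies $W_w$ as the law of the following random set: draw $n$ with probability $c_n$, draw $n$ independent indices from $w$, and keep those that occur an odd number of times.

Now let $r:=(\frac12,\frac12)$, let $r'\ne r$ be a positive probability vector of length two, and put $h:=\sum_i\sqrt{r_ir_i'}<1$. Obtain $w$ and $w'$ by splitting each bin of $r$ and $r'$ into $N$ equal parts. By invariance, $\langle G_w(x),G_{w'}(x)\rangle=k(r,r')$ for all $x$. Parseval's identity yields

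$$k(r,r')\le\sum_S\sqrt{W_w(S)W_{w'}(S)}.$$

By the Cauchy–Schwarz inequality, the right side does not decrease if we group the sets by the numbers $(n_1,n_2)$ of their elements in the two halves. As $N\to\infty$, repeated indices become negligible. The laws of $(n_1,n_2)$ therefore converge in $\ell_1$ to $c_{n_1+n_2}\binom{n_1+n_2}{n_1}r_1^{n_1}r_2^{n_2}$ and to the same expression with $r'$. We conclude that $k(r,r')\le\sum_nc_nh^n$.

By (2), this gives $\delta_t(b^+,b^-)\le\delta(r,r')$ for all $t\le(1-h)/2$. The bound does not depend on the pair, and $\delta(r,r')\to0$ as $r'\to r$. So the supremum $\varepsilon(t)$ of $\delta_{t'}$ over all swap pairs and all $t'\le t$ tends to $0$ with $t$.

*Step 3: general pairs.* Let $(b,b')$ be rational and $t':=1/N\le t<\frac12$. Consider the vectors

$$tb\oplus t'b',\qquad t'b\oplus tb',\qquad tb'\oplus t'b,\qquad tb'\oplus t'b',$$

each completed by a bin of mass $1-t-t'$. After merging bins, the first two differ by a swap pair of mass $t+t'$. So do the second and third. Thus

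$$\delta_t(b,b')\le2\varepsilon(2t)+\delta_{1/N}(b,b'),$$

and Step 1 gives $\delta_t(b,b')\le2\varepsilon(2t)$.

This extends to all pairs, because rational pairs are dense. To approximate a pair with $b\neq b'$, replace its log-ratios by nearby rationals $l_i$. Rescale the $b_i'$ with $l_i>0$ by a common factor close to $1$ so that $\sum_ib_i'(e^{l_i}-1)=0$, normalize $b'$, and put $b_i:=e^{l_i}b_i'$. ∎

**Lemma 4.2** *The map $\Phi$ is uniformly continuous on each $\mathcal D_d^\circ$. Hence $k$ extends to an invariant pair function that is a continuous kernel on each $\mathcal D_d$.*

**Proof:** By compactness, it suffices to show that $\delta(\rho_j,\sigma_j)\to0$ whenever $\rho_j,\sigma_j\in\mathcal D_d^\circ$ have a common limit in $\mathcal D_d$.

First consider probability vectors $p_j,q_j\to p$. Split a fraction $\theta\in(0,1)$ off a bin on which $p$ is positive. Let $I$ consist of this new bin and all bins on which $p$ vanishes. Let $r_j$ be the probability vector that equals $p_j$ outside $I$ and is proportional to $q_j$ on $I$. After merging $I$, the vectors $r_j$ and $q_j$ have a common positive limit, so $\delta(r_j,q_j)\to0$. Since $\lim_jp_j(I)\le\theta$, Lemma 4.1 shows that $\limsup_j\delta(p_j,r_j)$ is arbitrarily small for small $\theta$. This proves uniform continuity on diagonal states.

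In general, $\rho^\theta:=(1-\theta)\rho+\theta I_d/d$ commutes with $\rho$. By (I1) and the diagonal case, $\delta(\rho,\rho^\theta)\to0$ uniformly in $\rho\in\mathcal D_d^\circ$ as $\theta\to0$. For fixed $\theta>0$ we have $\delta(\rho_j^\theta,\sigma_j^\theta)\to0$ by continuity on $\mathcal D_d^\circ$. This proves the first claim, and (I1) and (I2) pass to the limit. ∎

An invariant pair function on all states is unchanged when both states are padded with a zero block. Indeed, (I2) with $\tau=(1,0)$ and no first block adds a zero block of size $d$, and (I2) with $\rho_2=\sigma_2=0\in\mathbb K^{1\times1}$ shows that its size is irrelevant. We can therefore extend $k$ consistently to *substates*, that is, positive semi-definite matrices of trace at most one, by

$$k(\rho,\sigma):=k\big(\rho\oplus(1-\operatorname{tr}\rho)\oplus0,\ \sigma\oplus0\oplus(1-\operatorname{tr}\sigma)\big).$$

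**Lemma 4.3** *This extension is a continuous kernel on the substates of each size. It satisfies (I1), (I2) and*

$$k(\rho\oplus\rho'\oplus0,\ \sigma\oplus0\oplus\sigma')=k(\rho,\sigma). \tag{I3}$$

**Proof:** Continuity, (I1) and (I2) are inherited. For (I3), note that $\rho'\oplus(1-\operatorname{tr}\rho-\operatorname{tr}\rho')=(1-\operatorname{tr}\rho)\tau$ for some state $\tau$. This block faces a zero block, so (I2) removes $\tau$. The same applies to $\sigma'$.

Given substates $\rho_1,\dots,\rho_m$, let $E_{a,l}$, for $a\le m$ and $l\le L$, be the diagonal matrix units of size $mL$. The vectors $L^{-1}\sum_l\Phi(\rho_a\oplus(1-\operatorname{tr}\rho_a)E_{a,l})$ have a Gram matrix that tends to $(k(\rho_a,\rho_b))_{a,b}$ as $L\to\infty$. So the latter is positive semi-definite. ∎

For matrices $\rho_i$ with mutually orthogonal ranges, put $\rho^R:=\sum_{i\in R}\rho_i$ and define the mixed difference

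$$\Phi[\rho_i:i\in S]:=\sum_{R\subset S}(-1)^{|S\setminus R|}\Phi(\rho^R).$$

**Lemma 4.4** *Let $\Phi$ be a feature map of a kernel $\kappa$ that satisfies (I1) and (I3). Let $\rho_i$ and $\sigma_i$ be supported on $V_i$, where the subspaces $V_i$ are mutually orthogonal. Then $\Phi[\rho_i:i\in S]$ and $\Phi[\sigma_i:i\in S']$ are orthogonal for $S\ne S'$. For $S=S'$ their inner product is*

$$m(S):=\sum_{R\subset S}(-1)^{|S\setminus R|}\kappa(\rho^R,\sigma^R).$$

**Proof:** By (I1), (I3) and Möbius inversion,

$$\kappa(\rho^R,\sigma^{R'})=\kappa(\rho^{R\cap R'},\sigma^{R\cap R'})=\sum_Im(I)\,\mathbf 1_{I\subset R}\,\mathbf 1_{I\subset R'}.$$

Now use $\sum_{R\subset S}(-1)^{|S\setminus R|}\mathbf 1_{I\subset R}=\mathbf 1_{I=S}$. ∎

***Proof of Theorem 2.1:*** For $s\in\mathbb R^n$, the function $A_s$ is the Hilbert–Schmidt inner product of the unit vectors

$$\Theta_s(\rho):=\rho^{1/2+is_1}\otimes\cdots\otimes\rho^{1/2+is_n}$$

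and $\Theta_s(\sigma)$. It is continuous and invariant, and $\overline{A_s}=A_{-s}$. Hence (1) defines an invariant kernel. For the converse, let $k$ be an invariant kernel, extended to substates.

*Step 1: homogeneous parts.* Fix substates $\rho,\sigma$ of size $d$ and put $g(\theta):=k(\theta\rho,\theta\sigma)$. Let $\rho_i$ and $\sigma_i$ be copies of $\rho/N$ and $\sigma/N$ in the $i$-th block of $\mathbb K^{dN}$. By (I2) we have $k(\rho^R,\sigma^R)=g(|R|/N)$. So Lemma 4.4 gives

$$k_n^N(\rho,\sigma):=\sum_{|S|=n}\big\langle\Phi[\rho_i:i\in S],\Phi[\sigma_i:i\in S]\big\rangle=\binom Nn\Delta_{1/N}^ng(0),$$

where $\Delta_{1/N}$ is the forward difference. Thus $k_n^N$ is a kernel, and $\sum_nk_n^N(\rho,\sigma)\theta^n$ is the $N$-th Bernstein polynomial of $g$. In particular $\sum_nk_n^N=k$, and the Cauchy–Schwarz inequality yields $\sum_n|k_n^N|\le1$.

These polynomials are bounded by $1$ on the unit disc and converge to $g$ on $[0,1]$. By Vitali's theorem, $k_n:=\lim_Nk_n^N$ exists, $\sum_n|k_n|\le1$, and

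$$k(\theta\rho,\theta\sigma)=\sum_n\theta^nk_n(\rho,\sigma)$$

for $0\le\theta<1$. By continuity this also holds for $\theta=1$.

Each $k_n$ is a kernel. By uniqueness of Taylor coefficients, it satisfies (I1)–(I3) and $k_n(\theta\rho,\theta\sigma)=\theta^nk_n(\rho,\sigma)$. It is continuous, because its feature distance is at most that of $k$. The kernel $k_0$ is a non-negative constant. From now on fix $n\ge1$, extend $k_n$ by homogeneity to all positive semi-definite matrices, and let $\Phi$ be a feature map of $k_n$.

*Step 2: polarization.* For $n$ pairs $(\rho_l,\sigma_l)$, placed in $n$ orthogonal blocks, Lemma 4.4 gives

$$L(\rho_1,\sigma_1;\dots;\rho_n,\sigma_n):=\big\langle\Phi[\rho_1,\dots,\rho_n],\Phi[\sigma_1,\dots,\sigma_n]\big\rangle=\sum_R(-1)^{n-|R|}k_n(\rho^R,\sigma^R).$$

By the second expression, $L$ is continuous, symmetric in its $n$ slots, and satisfies (I1)–(I3) in each slot. By the first, it vanishes if one of its arguments is $0$. If all pairs equal $(\rho,\sigma)$, then $k_n(\rho^R,\sigma^R)=|R|^nk_n(\rho,\sigma)$, and hence

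$$L(\rho,\sigma;\dots;\rho,\sigma)=n!\,k_n(\rho,\sigma). \tag{3}$$

By (I2) we have $k_n(\rho,\rho)=k_n(1,1)(\operatorname{tr}\rho)^n$. So by Lemma 4.4, the squared norm of a mixed difference of order $n+1$ is an $(n+1)$-fold difference of a polynomial of degree at most $n$. It therefore vanishes. If $\rho',\rho''$ have orthogonal ranges in the first block, it follows that

$$\Phi[\rho'+\rho'',\rho_2,\dots]-\Phi[\rho',\rho_2,\dots]-\Phi[\rho'',\rho_2,\dots]=\Phi[\rho',\rho'',\rho_2,\dots]=0.$$

Thus $L$ is additive over orthogonal sums in each of its $2n$ arguments separately.

*Step 3: rank one matrices.* Fix all slots but one, and fix $\lambda,\mu>0$. For unit vectors $u,v$, the value of $L$ with $(\lambda uu^*,\mu vv^*)$ in the free slot depends only on $t=|\langle u,v\rangle|^2$. Call it $\ell(t)$. The function $\ell$ is continuous, and $\ell(0)=0$ by (I3).

For an orthonormal basis $u_1,u_2,u_3$ of $\mathbb K^3$, additivity shows that $\sum_i\ell(|\langle u_i,v\rangle|^2)$ is the value at $(\lambda I_3,\mu vv^*)$. This does not depend on the basis, and for $u_1=v$ it equals $\ell(1)$. So $\ell(t_1)+\ell(t_2)+\ell(t_3)=\ell(1)$ whenever $t_1+t_2+t_3=1$. It follows that $\ell$ is additive, and hence

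$$\ell(t)=t\,\ell(1). \tag{4}$$

Here $\ell(1)$ is the value at the pair of $1\times1$ matrices $(\lambda,\mu)$.

For $x,y\in(0,\infty)^n$ put $\Gamma(x,y):=L(x_1,y_1;\dots;x_n,y_n)/n!$. Insert the spectral decompositions into (3), expand by additivity, and apply (4) in every slot. Summing over positive eigenvalues only, we obtain

$$k_n(\rho,\sigma)=\sum_{i_1,j_1,\dots,i_n,j_n}t_{i_1j_1}\cdots t_{i_nj_n}\,\Gamma\big((\lambda_{i_1},\dots,\lambda_{i_n}),(\mu_{j_1},\dots,\mu_{j_n})\big). \tag{5}$$

*Step 4: Bochner's theorem.* By (I2), a slot $(x_l,y_l)$ may be replaced by $(x_lI_N/N,\ y_lI_N/N)$. By additivity and (4), the resulting value is $N$ times the value at $(x_l/N,y_l/N)$. Since $\Gamma$ is continuous, it is therefore homogeneous of degree one in each pair $(x_l,y_l)$. This means that

$$\Gamma(x,y)=\prod_l\sqrt{x_ly_l}\;\varphi_n(\ln x-\ln y)$$

for a continuous real function $\varphi_n$ that is invariant under coordinate permutations. Because $\Gamma$ is a kernel, $\varphi_n$ is positive definite. Bochner's theorem gives $\varphi_n(\xi)=\int e^{i\langle s,\xi\rangle}d\nu_n(s)$ for a finite measure $\nu_n$ with the stated symmetries. Now (5) reads $k_n=\int A_s\,d\nu_n$, and $\sum_n\nu_n(\mathbb R^n)=k(1,1)$. This proves (1).

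*Uniqueness.* Any representation (1) remains valid on substates. Its $n$-th term is homogeneous of degree $n$, so it equals $k_n$. Inclusion–exclusion and the permutation invariance of $\nu_n$ then give $\Gamma(x,y)=\int\prod_lx_l^{1/2+is_l}y_l^{1/2-is_l}d\nu_n(s)$. Hence $\varphi_n$ is the Fourier transform of $\nu_n$. Only diagonal matrices enter the definition of $\Gamma$. ∎

The next proofs use the *test pairs*

$$\rho=\theta uu^*\oplus(1-\theta)\oplus0,\qquad\sigma=\theta vv^*\oplus0\oplus(1-\theta),$$

where $\theta\in[0,1]$ and $u,v$ are unit vectors with $|\langle u,v\rangle|=c$. They satisfy $A_s=\theta c^2$ for every $s\in\mathbb R$. Hence, for every invariant kernel $k$ with profile $K$,

$$k=K(\theta c^2),\qquad F=\theta c,\qquad T=1-\theta+\theta\sqrt{1-c^2}. \tag{6}$$

***Proof of Corollary 2.2:*** i) By [22], $e^{-\psi}$ is a kernel, and it is invariant. Lemma 4.2 then shows that each $\Psi_d$ is uniformly continuous, so $\psi$ extends continuously and invariantly to all states. By (I1) and (I2), it takes a single value $c$ on all pairs with orthogonal ranges.

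Given $\rho_1,\dots,\rho_m$, pad them with zeros, and choose $L$ states that are orthogonal to them and to each other. Let $\Psi$ be the embedding in this size, and let $z$ be the mean of the images of the $L$ new states. Then $\|\Psi(\rho_a)-z\|^2=c-c(L-1)/(2L)$, and therefore

$$2\langle\Psi(\rho_a)-z,\Psi(\rho_b)-z\rangle=c(1+1/L)-\psi(\rho_a,\rho_b).$$

Letting $L\to\infty$ shows that $c-\psi$ is an invariant kernel. Its diagonal value is $c$.

ii) The function $g\circ D$ is an invariant kernel. Let $K$ be its profile. The test pair with $\theta=1$ and $c=\frac12$ has kernel value $K(\frac14)$, and it has $F=\frac12$, $T=\sqrt3/2$ and $J=2-\frac34\log_23$. The test pairs with $c=1$ have kernel value $K(\theta)$, and they have $F=\theta$ and $T=J=1-\theta$. For each of $F,T,J$, equating the two values of $D$ gives some $\theta\ne\frac14$ with $K(\theta)=K(\frac14)$. A non-constant profile is strictly increasing. So $K$, and hence the kernel, is constant.

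For the symmetrized relative entropy, fix $x>0$. For each small $\varepsilon$ there is an $\varepsilon'\in(0,\varepsilon)$ such that $(\varepsilon,1-\varepsilon)$ and $(\varepsilon',1-\varepsilon')$ have divergence $x$. Letting $\varepsilon\to0$ and using Lemma 4.2, we get $g(x)=g(0)$. ∎

In the next lemma the bounds on $A_0$ are well known. The bounds on $B$ belong to the circle of inequalities in [3, 18, 21], and we claim no priority for them.

**Lemma 4.5** *For all pairs of states, $F^2\le A_0\le F$ and $1-T\le B\le1-T^2$.*

**Proof:** Clearly $A_0\le F$. Hölder's inequality for Schatten norms gives $F\le\|\rho^{1/4}\|_4\|\rho^{1/4}\sigma^{1/4}\|_2\|\sigma^{1/4}\|_4=A_0^{1/2}$.

For the bounds on $B$ we may assume by continuity that $\rho,\sigma$ are invertible. Note that $2(1-B)=\sum t_{ij}(\lambda_i-\mu_j)^2/(\lambda_i+\mu_j)$. For a suitable unitary $U$,

$$2T=\operatorname{tr}(\rho-\sigma)U=\sum_{i,j}(\lambda_i-\mu_j)(u_i^*v_j)(v_j^*Uu_i).$$

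Since $\sum_{i,j}(\lambda_i+\mu_j)|v_j^*Uu_i|^2=2$, the Cauchy–Schwarz inequality gives $4T^2\le4(1-B)$.

For the lower bound, define $Y$ by $u_i^*Yv_j:=\frac{\mu_j}{\lambda_i+\mu_j}u_i^*v_j$ and put $Z:=I-Y$. Expanding in the two bases gives

$$B=2\operatorname{tr}\rho YY^*+2\operatorname{tr}\sigma Z^*Z.$$

Consider the maps $Vx:=(Yx,Zx)$ and $V'x:=(Z^*x,-Y^*x)$ from $\mathbb K^d$ to $\mathbb K^{2d}$. From $Y+Z=I$ we get $V^*V\ge\frac12I$ and $V'^*V'\ge\frac12I$. From $YZ=ZY$ we see that their ranges are orthogonal. So the orthogonal projections onto the two ranges sum to the identity. Their upper left blocks are

$$E:=Y(V^*V)^{-1}Y^*\le2YY^*,\qquad I-E=Z^*(V'^*V')^{-1}Z\le2Z^*Z.$$

Since $0\le E\le I$, we conclude that $B\ge1+\operatorname{tr}(\rho-\sigma)E\ge1-T$. ∎

***Proof of Theorem 2.3:*** i) The maps $\Psi_d$ have a common modulus of continuity with respect to $T$. Since $\mathcal D_d$ is convex, their images have uniformly bounded diameters. So the functions $\psi_d(\rho,\sigma):=\|\Psi_d(\rho)-\Psi_d(\sigma)\|^2$ are uniformly bounded and uniformly equicontinuous.

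Let $h_N:=\sum_{j\le N}1/j$ and $\omega_N:=(1/(jh_N))_{j\le N}$. Following [9], we show that for each probability vector $\tau$ of length $m$, the decreasing rearrangement $\tilde\omega$ of $\tau\otimes\omega_N$ satisfies

$$\|\tilde\omega-\omega_N\oplus0\|_1\to0,\qquad N\to\infty. \tag{7}$$

At most $1/x$ of the numbers $\tau_i/j$ are at least $x$, so $\tilde\omega_j\le1/(jh_N)$. The first $N$ entries of $\tilde\omega$ have total mass at least $h_{\lfloor N/m\rfloor}/h_N$, which tends to $1$. Together these two facts give (7).

For states of size $d\le N$, let $\iota_N(\rho):=(\rho\otimes\omega_N)\oplus0\in\mathcal D_{N^2}$, and put

$$\psi^N(\rho,\sigma):=\int\psi_{N^2}\big(U\iota_N(\rho)U^*,\ U\iota_N(\sigma)U^*\big)\,dU,$$

where $dU$ is the normalized Haar measure on the unitary group. Each $\psi^N$ is a squared Hilbert space distance and satisfies (I1). It lies between $f_-$ and $f_+$, because these are invariant. By the Arzelà–Ascoli theorem, a subsequence converges for every $d$ to a continuous function $\psi$ with the same three properties.

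To check (I2), we may take $\tau$ diagonal. By (7), there is a permutation matrix, independent of $\rho_1$ and $\rho_2$, that conjugates $\iota_N(\rho_1\oplus(\rho_2\otimes\tau))$ to within trace distance $o(1)$ of $\iota_N(\rho_1\oplus\rho_2)$. The same matrix works for $\sigma_1,\sigma_2$. The invariance of $dU$ and equicontinuity now give (I2) for $\psi$. By Corollary 2.2 i) and continuity, $\psi=K(1)-k$ on all states.

ii) If $K$ satisfies the two inequalities, then $K\circ B$ achieves the bounds by Lemma 4.5 and the monotonicity of $K$. Conversely, if the bounds are achievable, then by i) they are achieved by an invariant kernel, with profile $K$ say. By (6), the test pairs with $(\theta,c)=(1,\sqrt{1-x^2})$ and $(\theta,c)=(1-x,1)$ both have $T=x$. Their kernel values are $K(1-x^2)$ and $K(1-x)$, which gives the two inequalities.

iii) Part i) applies because $F\ge A_0\ge B\ge1-T$. We argue as in ii), using the test pairs with $(\theta,c)=(x,1)$ and $(\theta,c)=(1,x)$. Both have $F=x$, and their kernel values are $K(x)$ and $K(x^2)$. ∎

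***Proof of Theorem 2.4:*** On $\mathbb R\times X$, the map $(s,\rho)\mapsto\rho^{1/2+is}$ is continuous in operator norm and has constant Hilbert–Schmidt norm $1$. Hence it is continuous in Hilbert–Schmidt norm, and so is $(s,\rho)\mapsto\Theta_s(\rho)$. We also note that the measures of a product of invariant kernels are sums of symmetrized product measures. Their supports therefore contain all concatenations of support points of the factors.

ii) Let $M$ be a finite signed Borel measure on $X$ that annihilates the RKHS. By the Hahn–Banach theorem, both density statements follow once we show that $M=0$. We have

$$0=\iint k\,dM\,dM=\sum_n\int\Big\|\int\Theta_s\,dM\Big\|^2d\nu_n(s).$$

By continuity, $\int\Theta_s\,dM=0$ for all $s$ in the support of any $\nu_n$.

Take a support point $(s,-s,r)$ with $s\in\mathbb R^m$, bounded self-adjoint operators $C_1,\dots,C_m$, and finite rank projections $\Pi$ increasing to the identity. Apply the continuous functional $Y\otimes Z\mapsto\operatorname{tr}(\Pi Y\Pi Z\Pi C_j)$ to the tensor factors $j$ and $m+j$. Its value on $\rho^{1/2+is_j}\otimes\rho^{1/2-is_j}$ is bounded by $\|C_j\|$ and tends to $\operatorname{tr}\rho C_j$. Dominated convergence gives

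$$\int\prod_{j=1}^m\operatorname{tr}(\rho C_j)\,\Theta_r(\rho)\,dM(\rho)=0.$$

Since $C_j=I$ is allowed, this holds for every $m$. These products form a multiplicative class of bounded functions containing $1$. They generate the Borel $\sigma$-algebra, because $X$ is separable and the trace norm is a countable supremum of functionals $\operatorname{tr}(\,\cdot\,C)$. By the monotone class theorem, $\int g\,\Theta_r\,dM=0$ for every bounded Borel function $g$. For a Borel set $W$, take $g=\mathbf 1_W\overline{\langle\Theta_r,e\rangle}$, pair the integral with $e$, and sum over an orthonormal basis of vectors $e$. As $\|\Theta_r\|=1$, this gives $M(W)=0$.

Now let $k=G\circ k'$. Since $k'$ is not constant, it has a support point $r$ of positive length. Then $(k')^{2j}$ has the support point made of $j$ copies of $r$ followed by $j$ copies of $-r$. For $(k')^{2j+1}$ we append one more copy of $r$. Infinitely many non-zero coefficients of $G$ have indices of the same parity, so the assumption holds.

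i) Suppose that $K$ is not a polynomial. If $s\in\operatorname{supp}\nu_n$, then $(s,-s)$ is a support point for $k^2$. So $k^2$ is universal by ii). Moreover, $|A_s|\le A_0^n$ for $s\in\mathbb R^n$, and $A_0(\rho,\sigma)<1$ for $\rho\ne\sigma$. On finitely many distinct states, the Gram matrix of the $n$-th term of (1) is therefore strictly diagonally dominant for all large $n$ with $\nu_n\ne0$. Thus $k$ is strictly positive definite.

Suppose instead that $K$ is a polynomial of degree less than $m$. For $x\in\{0,1\}^m$ let $p(x):=\bigoplus_j(x_j,1-x_j)/m$. Then $k(p(x),p(y))=K(|\{j:x_j=y_j\}|/m)$ is a polynomial in $x$ of degree less than $m$. Hence $\sum_x(-1)^{x_1+\dots+x_m}k(p(x),p(y))=0$ for all $y$, and $k$ is not strictly positive definite. The same argument applies to $k^2$, whose profile is $K^2$. So $k^2$ fails to be universal on a finite set.

iii) Consider $k:=\sum_{j\ge1}2^{-j}A_0^j\operatorname{Re}A_{s_j}$ with real $s_j$. By i), it is strictly positive definite for every choice of the $s_j$. We restrict it to the states $(x,1-x)$ with $x\in[0,1]$.

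Let $V_j$ be the complex span of the monomials of degree $j+1$ in $\sqrt x$ and $\sqrt{1-x}$. The sections of the $j$-th term lie in the finite-dimensional space

$$W_j:=\sum_\phi e^{is_j\phi}V_j,\qquad\phi\in\{\pm\ln x,\ \pm\ln(1-x)\}.$$

Each $\phi$, and each difference of two distinct ones, is analytic and non-constant on $(0,1)$. It therefore maps Lebesgue measure to an absolutely continuous measure. By the Riemann–Lebesgue lemma, as $s_j\to\infty$ the four summands become asymptotically orthogonal in $L_2[0,1]$, both to each other and to any fixed finite-dimensional space.

We can thus choose the $s_j$ inductively so that $|\langle v,w\rangle|\le2^{-j}\|v\|\|w\|$ for all $v\in\mathbb C1+W_1+\dots+W_{j-1}$ and $w\in W_j$. Then $\|v+w\|^2\ge(1-4^{-j})\|v\|^2$, and so

$$\|1+w_1+\dots+w_m\|^2\ge\prod_{j\ge1}(1-4^{-j})\ge\tfrac23\qquad\text{for all }w_j\in W_j.$$

The RKHS of the restricted kernel lies in the $L_2$-closure of $\sum_jW_j$. It cannot approximate the constant function $1$, so $k$ is not universal. ∎
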